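# Robust representation of risk estimators that are coherent in probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law-invariant coherent risk estimator is a supremum of $L$-estimators, and a comonotonic one is a single $L$-estimator. These results require the axioms on every sample. We extend them to estimators for which subadditivity and comonotonic additivity hold only with some probability, uniformly over i.i.d. models. The estimators are assumed to be law-invariant, monotone, cash additive and positively homogeneous. If subadditivity fails with probability at most $\varepsilon\le e^{-3}$, then on every sample the estimator differs from a fixed supremum of coherent $L$-estimators by at most $C(\log\log(1/\varepsilon))^3/\log(1/\varepsilon)$ times the sample range. The constant does not depend on the sample size $n$, and for $n$ above a constant multiple of $\log(1/\varepsilon)$ the bound is optimal up to the iterated logarithm. If comonotonic additivity holds with probability at least $p>0$, then one fixed $L$-estimator agrees with the estimator with probability at least $p$ in every model. This $L$-estimator is coherent when the probability of a subadditivity violation lies below a threshold, which we show to be asymptotic to $\sqrt{2/(\pi n)}$.

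## 1. Introduction

Capital requirements are computed from finite profit and loss (P&L) samples, so the properties of an estimator matter as much as those of the risk measure behind it. For this reason, Aichele et al. (2025) impose the axioms of Artzner et al. (1999) on the sample map itself and call the resulting functions *coherent risk estimators* (CREs). Their main results are robust representations. A CRE is a supremum of linear estimators. A law-invariant CRE is a supremum of $L$-estimators with decreasing weights, and one such $L$-estimator suffices under comonotonicity.

These theorems do not apply once an axiom fails on a single sample. In statistical practice, including the numerical study of that paper, a failure is instead measured by its frequency under i.i.d. sampling. We ask what remains of the representations when only this frequency is controlled.

Consider a law-invariant estimator that is monotone, cash additive and positively homogeneous. Let $\mathsf v$ be its worst-case probability of violating subadditivity, over all i.i.d. models. Let $\mathsf c$ be its worst-case probability of being additive, over all comonotonic i.i.d. models. The known theorems cover $\mathsf v=0$ and $\mathsf c=1$. We prove the following extensions.

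* If $\mathsf v\le\varepsilon\le e^{-3}$, the representation by a supremum of $L$-estimators holds on **every** sample, with an error of at most $C(\log\log(1/\varepsilon))^3/\log(1/\varepsilon)$ times the sample range, for all $n$ (Theorem 4.2). The error is zero for $n\le\log(1/\varepsilon)$. For $n\ge C'\log(1/\varepsilon)$ it can be of order $1/\log(1/\varepsilon)$ (Theorem 5.1).
* **Any** positive value of $\mathsf c$ determines a unique $L$-estimator, which equals the estimator with probability at least $\mathsf c$ in every model (Theorem 4.4).
* This $L$-estimator is coherent if $\mathsf v<1/(5\sqrt n)$. The exact threshold is asymptotic to $\sqrt{2/(\pi n)}$ (Theorem 5.2).

Three strands of earlier work are relevant.

(A) The population representations are due to Artzner et al. (1999), Kusuoka (2001) and Acerbi (2002). Finite-sample versions appear in the theory of natural risk statistics; see Ahmed et al. (2008) and Kou et al. (2013). More recently, Kania (2026) characterized the families of CREs that come from one population risk measure, and Aichele et al. (2026) studied CREs under overlapping sampling. The representations in all these works assume their axioms without exception. Daníelsson et al. (2013) studied by simulation how often estimated value at risk violates subadditivity.

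(B) The classical stability theory of convexity allows violations that are uniformly small (Hyers and Ulam, 1952), with constants that in general grow with the dimension (Casini and Papini, 1993). Alternatively, it allows violations on null sets (de Bruijn, 1966; Kuczma, 1970). Here violations have positive probability and no bound on their size is assumed. This is closer to the testing of linearity (Blum et al., 1993) and of convexity (Parnas et al., 2003). Those results concern one sampling distribution, whereas our hypotheses and conclusions are uniform over i.i.d. models.

(C) The proofs borrow four techniques: the iterated blow-up from extremal combinatorics, as used by Bárány and Füredi (2019); the support reduction of Eisenbrand and Shmonin (2006); Maurey's sampling argument (Pisier, 1981); and the use of Ramsey's theorem to make a function depend only on the order of its inputs (Moran et al., 1985).

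Section 2 fixes notation. Section 3 introduces $\mathsf v$ and $\mathsf c$. Section 4 contains the representation theorems, Section 5 establishes their sharpness, and Section 6 concludes.

## 2. Preliminaries

Fix $n\ge2$. For $x\in\mathbb R^n$, let $s(x)$ and $x^\downarrow$ be its increasing and decreasing rearrangements, and put $\operatorname{osc}(x):=\max_i x_i-\min_i x_i$. Let $\mathcal M_n$ be the set of probability vectors in $\mathbb R^n$, and let $\mathcal M_n^\downarrow$ consist of those with $a_1\ge\dots\ge a_n$.

An estimator $\hat\rho_n:\mathbb R^n\to\mathbb R$ is a CRE if it satisfies:

* (E1) *Monotonicity*: $x\ge y$ implies $\hat\rho_n(x)\le\hat\rho_n(y)$.
* (E2) *Cash additivity*: $\hat\rho_n(x+b)=\hat\rho_n(x)-b$ for $b\in\mathbb R$.
* (E3) *Positive homogeneity*: $\hat\rho_n(\lambda x)=\lambda\hat\rho_n(x)$ for $\lambda\ge0$.
* (E4) *Subadditivity*: $\hat\rho_n(x+y)\le\hat\rho_n(x)+\hat\rho_n(y)$.

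We call $\hat\rho_n$ *regular* if it satisfies (E1)–(E3). A regular estimator is 1-Lipschitz in the maximum norm. An estimator is *law-invariant* if it is symmetric in its arguments. It is *comonotonic* if (E4) holds with equality whenever $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$.

**Theorem 2.1** (Aichele et al., 2025, Theorems 4.1, 4.2 and 4.10).

*(a) $\hat\rho_n$ is a CRE if and only if $\hat\rho_n(x)=\sup_{a\in M}\langle a,-x\rangle$ for some non-empty $M\subset\mathcal M_n$.*

*(b) It is a law-invariant CRE if and only if $\hat\rho_n(x)=\sup_{a\in M}\langle a,-s(x)\rangle$ for some non-empty $M\subset\mathcal M_n^\downarrow$.*

*(c) It is a comonotonic law-invariant CRE if and only if $\hat\rho_n(x)=\langle a,-s(x)\rangle$ for a unique $a\in\mathcal M_n^\downarrow$.*

In proofs and examples we work with losses and write $f(x):=\hat\rho_n(-x)$. For a regular estimator, $f$ is non-decreasing and $f(x+b)=f(x)+b$. The $L$-estimator with weights $a$ becomes $L_a(x):=\langle a,x^\downarrow\rangle$.

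We use the theorem of Ramsey (1930) in two forms. If the $n$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $n$-element subsets of one colour. Likewise, every sufficiently large finite set contains such a subset of any prescribed size.

## 3. Coherence in probability

Let $(\mathbf X,\mathbf Y)=((X_i,Y_i))_{i=1}^n$ denote an i.i.d. sample from a law on $\mathbb R^2$. The law is *comonotonic* if it is the law of $(g_1(V),g_2(V))$, where $V$ is uniform on $(0,1)$ and $g_1,g_2$ are non-increasing.

**Definition 3.1** (Violation and additivity probabilities). For a regular estimator, put
$$
\begin{aligned}
\mathsf v&:=\sup\,\mathbb P\big[\hat\rho_n(\mathbf X+\mathbf Y)>\hat\rho_n(\mathbf X)+\hat\rho_n(\mathbf Y)\big],\\
\mathsf c&:=\inf\,\mathbb P\big[\hat\rho_n(\mathbf X+\mathbf Y)=\hat\rho_n(\mathbf X)+\hat\rho_n(\mathbf Y)\big].
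\end{aligned}
$$
The supremum is over all laws on $\mathbb R^2$, and the infimum is over the comonotonic ones.

Both numbers are unchanged when $\hat\rho_n$ is replaced by $f$. The set of violating samples is open, so its probability is lower semicontinuous under weak convergence. Hence $\mathsf v$ can be computed over any weakly dense family of laws, such as finite Gaussian mixtures.

Sufficiently rare violations cannot occur at all.

**Proposition 3.2** (Exact representation below an exponential threshold). *Let $\hat\rho_n$ be regular. If $\mathsf v<1/(n^n-n)$, then it has the representation in Theorem 2.1(a). If it is law-invariant and $\mathsf v<n!/(n^n-n)$, then it has the representation in Theorem 2.1(b). The latter bound holds whenever $\mathsf v\le e^{-n}$.*

*Proof.* Suppose that (E4) fails. The set of violating samples in $(\mathbb R^2)^n$ is open and non-empty, so it contains a product $B_1\times\dots\times B_n$ of pairwise disjoint discs. By (E2) and (E3), it is invariant under applying one map $z\mapsto z_0+tz$, $t>0$, to all $n$ points.

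Let $p$ be the supremum of the violation probability over finitely supported laws. Given such a law, place a translated and rescaled copy of it in each disc, with mass $1/n$. A sample from the new law lies in $B_1\times\dots\times B_n$ with probability $n^{-n}$. With probability $n^{1-n}$ it lies in a single disc, and then it violates (E4) with the original probability. Thus $p\ge n^{-n}+n^{1-n}p$, which gives $\mathsf v\ge1/(n^n-n)$.

Under law invariance the discs may be visited in any order, so $n^{-n}$ is replaced by $n!\,n^{-n}$. Finally, $n!>(n/e)^n$. ∎

Without law invariance, no approximate version can hold uniformly in $n$.

**Example 3.3** (Law invariance is needed). Let $n=4l$ and
$$
f(x):=\max\Big\{\frac1{3l}\sum_{i\le3l}x_i^\downarrow,\ \min_{i\le2l}x_i\Big\}.
$$
The first term is subadditive. The second exceeds it only if the first $2l$ observations are all among the $3l$ largest. Exchangeability therefore gives $\mathsf v\le(3/4)^{2l}$.

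Let $y$ and $z$ be the indicators of $\{1,\dots,l\}$ and $\{l+1,\dots,2l\}$. Then $f(y)=f(z)=1/3$ and $f(y+z)=1$. Every subadditive function differs from $f$ by at least $1/9$ at one of these three vectors. □

## 4. Robust representations under rare violations

To use a bound on $\mathsf v$, we must reproduce a given sample by i.i.d. resampling. Exact reproduction can be exponentially unlikely in $n$. Reproduction up to a small relative error in the multiplicities has a probability that does not depend on $n$.

**Lemma 4.1** (Approximate reproduction of counts). *Let $(\xi_1,\dots,\xi_\nu)$ be multinomial with positive integer means $n_1,\dots,n_\nu$, and let $0<\gamma\le1$. With probability at least $\frac14(9\nu/\gamma)^{-\nu}$,*
$$
n_i/(1+\gamma)\le\xi_i\le(1+\gamma)n_i,\qquad i=1,\dots,\nu.
$$

*Proof.* Call cell $i$ small if $n_i\le8\nu/\gamma^2$, and large otherwise. By Chebyshev's inequality, with probability at least $1/2$ all small cells satisfy $|\xi_i-n_i|\le4\nu/\gamma$. This leaves at most $(9\nu/\gamma)^\nu$ values for the vector of small counts.

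The most likely value of that vector is its mean. To see this, merge the large cells into one and note that, for an integer $r\ge1$, the map $k\mapsto r^k/k!$ is maximal at $k=r$. Hence all small counts equal their means with probability at least $\frac12(9\nu/\gamma)^{-\nu}$.

Given this event, the large counts are multinomial with their original means. Each satisfies $|\xi_i-n_i|>\gamma n_i/2$ with conditional probability at most $4/(\gamma^2n_i)\le1/(2\nu)$. A union bound and the inequality $1-\gamma/2\ge1/(1+\gamma)$ finish the proof. ∎

Our main result contains Theorem 2.1(b) as the case in which $\varepsilon$ can be taken arbitrarily small.

**Theorem 4.2** (Robust representation of law-invariant estimators with rare violations). *There is an absolute constant $C$ with the following property. Let $\hat\rho_n$ be regular and law-invariant, with $\mathsf v\le\varepsilon$ for some $0<\varepsilon\le e^{-3}$. Then there is a non-empty $M\subset\mathcal M_n^\downarrow$ such that*
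$$
0\le\sup_{a\in M}\langle a,-s(x)\rangle-\hat\rho_n(x)\le C\,\frac{(\log\log(1/\varepsilon))^3}{\log(1/\varepsilon)}\,\operatorname{osc}(x),\qquad x\in\mathbb R^n.
$$
*If $n\le\log(1/\varepsilon)$, the set $M$ can be chosen so that the difference is zero.*

*Proof.* The last claim follows from Proposition 3.2. Put $\Lambda:=\log(1/\varepsilon)$. If $\Lambda<1600$, take $M=\{(1,0,\dots,0)\}$ and $C$ large. Otherwise, let $d\ge2$ be the largest integer with $200\,d\,2^d\le\Lambda$, and set
$$
m:=2^d,\qquad \eta:=1/m,\qquad \gamma:=1/(4dm).
$$

*Step 1: Notation.* Let $\mathcal S$ be the set of finitely supported sequences with entries in $[0,1]$. We identify vectors in $[0,1]^n$ with their extensions by zeros. Put $N_x(t):=\#\{i:x_i>t\}$ for $t\ge0$. Write $x\preceq y$ if $N_x\le N_y$, or equivalently $x^\downarrow\le y^\downarrow$.

Extend $f$ to $\mathcal S$ by applying it to the $n$ largest entries. The extension is homogeneous, is monotone for $\preceq$, and takes values in $[0,1]$.

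Let $Ux\in\mathcal S$ be the non-increasing sequence with $N_{Ux}=\lfloor(1+\gamma)N_x\rfloor$. The map $k\mapsto\lfloor(1+\gamma)k\rfloor$ is strictly increasing on the non-negative integers. Therefore
$$
Ux\preceq Uy\iff x\preceq y,\qquad\qquad x\preceq Uy\iff N_x\le(1+\gamma)N_y. \tag{4.1}
$$

*Step 2: A deterministic inequality.* We show that for all $x,y\in\mathcal S$ there is $z\in\mathcal S$ with
$$
\tfrac12(x+y)\preceq Uz,\qquad f(z)\le\tfrac12f(Ux)+\tfrac12f(Uy)+\eta. \tag{4.2}
$$

Let $w:=(x+y)/2$, let $I$ be the positions of $n$ largest entries of $w$, and put $t_0:=\min_{i\in I}w_i$. For $i\in I$, round $x_i$ and $y_i$ down to multiples of $\eta$. This gives a list of $n$ points in $\{0,\eta,\dots,1\}^2$.

Record three histograms of the list: those of the first coordinate, of the second coordinate, and of their sum. Together they have $D:=4m+3$ bins. Among all lists of $n$ grid points with these histograms, choose one with the least number $\nu$ of distinct points.

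Each subset of these $\nu$ points has its own three histograms, which form a vector in $\mathbb Z_+^D$ with sum at most $3\nu$. Different subsets give different vectors. Indeed, otherwise two disjoint non-empty subsets $A$ and $B$ would give the same vector. We could then subtract the least multiplicity in $A$ from each point of $A$ and add it to each point of $B$, which would reduce $\nu$. Consequently,
$$
2^\nu\le\binom{3\nu+D}{D}\le\big(e(1+3\nu/D)\big)^D .
$$
Since $2^t>e(1+3t)$ for $t\ge6$, we get $\nu<6D\le30m$.

Draw $n$ points independently from the empirical law of the chosen list. We have $9\nu/\gamma\le1080\,dm^2\le m^8$, so the event in Lemma 4.1 has probability at least
$$
\tfrac14m^{-240m}>e^{-200dm}\ge\mathsf v.
$$
Thus some outcome $(x',y')$ reproduces all multiplicities within the factor $1+\gamma$ and also satisfies $f(x'+y')\le f(x')+f(y')$. By (4.1), $x'\preceq Ux$ and $y'\preceq Uy$.

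Let $z$ consist of the $n$ entries $\min\{1,(x_i'+y_i')/2+\eta\}$, followed by $N_w(0)$ copies of the smallest of them, and then by zeros. The copies do not affect $f$, so the second part of (4.2) holds.

For the first part, note that rounding lowered each $w_i$, $i\in I$, by less than $\eta$. If $t_0\le t<1$, only indices in $I$ contribute to $N_w(t)$, and hence $N_w(t)\le(1+\gamma)N_z(t)$. If $t<t_0$, all the specified entries of $z$, including the copies, exceed $t$, and hence $N_z(t)\ge N_w(0)\ge N_w(t)$. This proves (4.2).

*Step 3: Removing the dilation.* We show that
$$
f(Ux)\le f(x)+(d+1)\eta,\qquad x\in\mathcal S. \tag{4.3}
$$

We may assume that $x$ is non-increasing. For $q\in\{2,4,8,\dots,m\}$ and $r\in\mathbb Z$, obtain $T_{q,r}x$ by multiplying $x_i$ by $1-q/m$ whenever $i\equiv r\pmod q$. For $q\le m/2$,
$$
T_{q,r}x=\tfrac12\big(T_{2q,r}x+T_{2q,r+q}x\big). \tag{4.4}
$$
For every such $q\le m$, with congruences taken modulo $q$,
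$$
N_{T_{q,r}x}(t)=\#\{i\le N_x(t):i\not\equiv r\}+\#\{i\le N_{(1-q/m)x}(t):i\equiv r\}.
$$

Let $k:=N_x(t)$. Replacing $x$ by $U^2x$ increases $k$ by at least $2\lfloor\gamma k\rfloor$. It therefore increases the first count by at least $\lfloor\gamma k\rfloor$, and it does not decrease the second. Since $N_{T_{q,r}x}(t)\le k$, we obtain
$$
UT_{q,r}x\preceq T_{q,r}U^2x. \tag{4.5}
$$

Put $\Phi_q(x):=\max_rf(T_{q,r}x)$. For $q\le m/2$, apply (4.2) to $T_{2q,r}U^2x$ and $T_{2q,r+q}U^2x$. By (4.4) and (4.5), the resulting $z$ satisfies $UT_{q,r}x\preceq Uz$, so $T_{q,r}x\preceq z$. Using (4.5) again on the right-hand side of (4.2) gives
$$
\Phi_q(x)\le\Phi_{2q}(U^4x)+\eta.
$$
We iterate this $d-1$ times, starting from $Ux$. Since $T_{2,r}Ux\ge(1-2\eta)Ux$,
$$
f(Ux)-2\eta\le\Phi_2(Ux)\le\Phi_m(U^{4d-3}x)+(d-1)\eta.
$$

The map $T_{m,r}$ sets every $m$th entry to zero. If $k=N_x(t)$ and $k'=N_{U^{4d-3}x}(t)$, then $k'\le(1+\gamma)^{4d}k\le e^{1/m}k$. Hence
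$$
k'-\lfloor k'/m\rfloor=\lceil(1-1/m)k'\rceil\le k.
$$
Thus $T_{m,r}U^{4d-3}x\preceq x$ for all $r$, and (4.3) follows.

Combining (4.2) with (4.3), we get
$$
f\big(\tfrac12(x+y)\big)\le\tfrac12f(x)+\tfrac12f(y)+(2d+3)\eta,\qquad x,y\in[0,1]^n. \tag{4.6}
$$

*Step 4: Arbitrarily many summands.* Let $x=\sum_j\lambda_jx^j$ be a finite convex combination of vectors in $[0,1]^n$, and put $F:=\sum_j\lambda_jf(x^j)$. We show that
$$
f(x)\le F+\delta,\qquad \delta:=23\,d^2\eta. \tag{4.7}
$$

Draw $m^6=2^{6d}$ vectors independently, choosing $x^j$ with probability $\lambda_j$. Let $\bar x$ be their average, and let $\bar F$ be the average of their $f$-values. Applying (4.6) along a binary tree gives $f(\bar x)\le\bar F+6d(2d+3)\eta$.

Call an index $i$ bad if $\bar x_i\le x_i-\eta$. By Chebyshev's inequality, each index is bad with probability at most $1/(4m^4)$. The same bound holds for the event $\bar F\ge F+\eta$.

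Fix $t'\in\{0,\eta,\dots,1-\eta\}$. By Markov's inequality, the number of bad indices with $x_i>t'$ exceeds $\gamma N_x(t')/2$ with probability at most $2d/m^3$. Since $2d/m^2+1/(4m^4)<1$, there is an outcome for which this happens at no level $t'$ and $\bar F<F+\eta$.

For this outcome, put $z_i:=\min\{1,\bar x_i+2\eta\}$, $i\le n$. If $t'\le t<t'+\eta$, then every index with $x_i>t'$ that is not bad has $z_i>t$. Hence $N_x(t)\le N_x(t')\le(1+\gamma)N_z(t)$, that is, $x\preceq Uz$. By (4.3),
$$
f(x)\le f(\bar x)+(d+3)\eta\le F+(12d^2+19d+4)\eta\le F+\delta.
$$

*Step 5: The representation.* Write each non-constant $x^j\in\mathbb R^n$ as $\min_ix_i^j+\operatorname{osc}(x^j)\,y^j$ with $y^j\in[0,1]^n$. Apply (4.7) to the $y^j$, with weights proportional to $\operatorname{osc}(x^j)$. By (E2) and (E3), every finite family in $\mathbb R^n$ satisfies
$$
f\Big(\sum_jx^j\Big)\le\sum_j\big(f(x^j)+\delta\operatorname{osc}(x^j)\big).
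$$

Let $R(x)$ be the infimum of the right-hand side over all finite families with $\sum_jx^j\ge x$. Then $f\le R\le f+\delta\operatorname{osc}$. Directly from its definition, $R$ is non-decreasing, symmetric, positively homogeneous and subadditive, and $R(x+b)=R(x)+b$. Thus $x\mapsto R(-x)$ is a law-invariant CRE, and Theorem 2.1(b) supplies $M$.

Finally, the choice of $d$ gives $d\le\log_2\Lambda$ and $\eta<400(d+1)/\Lambda$. Therefore $\delta\le C(\log\Lambda)^3/\Lambda$. ∎

### Comonotonic additivity with positive probability

We now turn to Theorem 2.1(c). Let $V_1<\dots<V_n$ be the order statistics of an i.i.d. uniform sample on $(0,1)$. The next lemma produces one weight vector that serves all models at once.

**Lemma 4.3** (A common weight vector). *Let $\hat\rho_n$ be regular and law-invariant. There is $a\in\mathcal M_n$ such that, for every Borel function $g:(0,1)\to\mathbb R$, the vector $G:=(g(V_1),\dots,g(V_n))$ satisfies*
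$$
\mathbb P[f(G)<\langle a,G\rangle]\le\mathsf v.
$$
*If $g$ is non-increasing, then also $\mathbb P[f(G)=\langle a,G\rangle]\ge\mathsf c$.*

*Proof.* By Rademacher's theorem, $f$ is differentiable almost everywhere. By (E1) and (E2), its gradients belong to $\mathcal M_n$. Choose $u_k$ independently and uniformly from $(-k,1-k)$. Almost surely, $f$ is differentiable at every strictly decreasing $n$-tuple of these numbers. Fix such a sequence.

Partition $\mathcal M_n$ into finitely many sets of small diameter, and colour each tuple by the set containing its gradient. Ramsey's theorem gives infinite subsequences on which the gradients have arbitrarily small diameter. By compactness, these sets of gradients have a limit point $a\in\mathcal M_n$. For each $N$ we can therefore select $u_1^N>\dots>u_N^N$ so that the gradients at all their strictly decreasing $n$-tuples are within $1/N$ of $a$.

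Put $Y_i^N:=u^N_{\lceil NV_i\rceil}$. Almost surely, $Y^N$ has distinct entries for all large $N$, and $\nabla f(Y^N)\to a$. Up to a common permutation, $(Y^N,G/k)$ is an i.i.d. bivariate sample. Hence, for all $N$ and $k$, the inequality
$$
f(G)\ge k\big(f(Y^N+G/k)-f(Y^N)\big) \tag{4.8}
$$
holds with probability at least $1-\mathsf v$.

If each event in a sequence has probability at least $p$, then infinitely many of them occur with probability at least $p$. Apply this first in $k$ and then in $N$. With probability at least $1-\mathsf v$, there are infinitely many $N$ for which (4.8) holds for infinitely many $k$. Passing to the two limits gives $f(G)\ge\langle a,G\rangle$.

If $g$ is non-increasing, the law being sampled is comonotonic. Then (4.8) is an equality with probability at least $\mathsf c$, and the same argument applies. ∎

For $a\in\mathcal M_n$, define the worst-case probability of agreement
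$$
\mathsf m(a):=\inf\,\mathbb P\big[\hat\rho_n(\mathbf X)=\langle a,-s(\mathbf X)\rangle\big],
$$
where the infimum is over i.i.d. samples from all laws on $\mathbb R$.

**Theorem 4.4** (Representation by a single $L$-estimator). *Let $\hat\rho_n$ be regular and law-invariant. Then $\mathsf c>0$ if and only if $\mathsf m(a)>0$ for some $a\in\mathcal M_n$. In that case:*

*(i) the vector $a$ is unique, and $\mathsf m(a)\ge\mathsf c$;*

*(ii) if $a_j<a_{j+1}$, then $\mathsf v\ge\frac1{10}\sqrt{n/(j(n-j))}$.*

*In particular, $\mathsf c>0$ and $\mathsf v<1/(5\sqrt n)$ imply $a\in\mathcal M_n^\downarrow$.*

*Proof.* Every law on $\mathbb R$ is the law of $g(V)$ for a non-increasing $g$, and then $\langle a,G\rangle=L_a(G)$. So the vector from Lemma 4.3 satisfies $\mathsf m(a)\ge\mathsf c$.

Conversely, suppose that $\mathsf m(a)>0$, and fix $N$ with $\binom n2/N<\mathsf m(a)$. Sampling uniformly from a list shows the following:

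(∗) Every list of $N$ real numbers has $n$ entries, in distinct positions, on which $f=L_a$.

Take a list of $N'$ pairs $(x_i,y_i)$. Colour each $n$-element set of positions according to which of $x$, $y$ and $x+y$ satisfy $f=L_a$ on it. For a suitable $N'=N'(n,N)$, Ramsey's theorem gives $N$ positions whose $n$-element subsets have one colour. By (∗), all three equalities hold in that colour. If the pairs are comonotonic, $f$ is additive on these subsets. Applying this to an i.i.d. sample of size $N'$ gives $\binom{N'}n\mathsf c\ge1$.

The infinite form of Ramsey's theorem and (∗) also give:

(∗∗) Every infinite subset of $\mathbb R$ has an infinite subset on whose $n$-tuples of distinct points $f=L_a$.

Suppose that $\mathsf m(b)>0$ as well. Apply (∗∗) for $a$ and then for $b$, starting from $\{k!:k\ge1\}$. We obtain $L_a=L_b$ on decreasing tuples with arbitrarily large consecutive ratios. The first non-zero coordinate of $a-b$ would dominate on such tuples, so $a=b$. This proves (i), and it identifies $a$ with the vector in Lemma 4.3.

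For (ii), put $\kappa:=a_{j+1}-a_j>0$. By (∗∗), there is an infinite set $W$ of positive numbers, with consecutive ratios at least $2+1/\kappa$, such that $f=L_a$ on its tuples of distinct points.

Fix finitely many disjoint open subintervals of $(0,1)$, called blocks. Let $E$ be the event that some block contains at least two of the $V_i$, and that the leftmost such block contains exactly $V_j$ and $V_{j+1}$. We claim that
$$
\mathsf v\ge\mathbb P[E]. \tag{4.9}
$$

Let $\phi$ reflect each block about its centre and fix all other points. Choose $w_1>\dots>w_N$ in $W$, and put $g(v):=w_{\lceil N\phi(v)\rceil}$. Since $\phi$ preserves Lebesgue measure, $G$ has distinct entries except with probability at most $\binom n2/N$.

Suppose that the entries are distinct and $E$ occurs, and write $y:=G^\downarrow$. Then $G_i=y_i$ for $i<j$, and $(G_j,G_{j+1})=(y_{j+1},y_j)$. The remaining entries are a permutation of $y_{j+2},\dots,y_n$. With $y_{n+1}:=0$,
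$$
\langle a,G\rangle-f(G)=\langle a,G\rangle-\langle a,y\rangle\ge\kappa(y_j-y_{j+1})-y_{j+2}>0.
$$
Lemma 4.3 gives (4.9) as $N\to\infty$.

Now use the single block $((j-1)/n,(j+1)/n)$. Put $p_k:=e^{-k}k^k/k!$, with $p_0=1$. Stirling's bounds give $p_k\ge(2\pi(k+1))^{-1/2}$ and $p_n\le(2\pi n)^{-1/2}$. By the multinomial formula,
$$
\mathbb P[E]=\frac{p_{j-1}\,p_2\,p_{n-j-1}}{p_n}\ge\frac{2e^{-2}}{\sqrt{2\pi}}\sqrt{\frac n{j(n-j)}}\ge\frac1{10}\sqrt{\frac n{j(n-j)}}.
$$
The final assertion follows from $j(n-j)\le n^2/4$. ∎

**Remark 4.5.** If $\mathsf c=1$, sampling uniformly from the entries of any given $x$ shows that $\hat\rho_n(x)=\langle a,-s(x)\rangle$. Thus $\mathsf c=1$ and $\mathsf v=0$ recover Theorem 2.1(c). For the regulatory sample size $n=250$, that exact representation already follows, for regular law-invariant estimators, from $\mathsf c=1$ and $\mathsf v\le1.26\%$.

## 5. Sharpness of the bounds

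We first show that the logarithm in Theorem 4.2 is unavoidable, and that its exponent is correct.

**Theorem 5.1** (Rare violations of logarithmic size). *There are absolute constants $c,C'>0$ with the following property. For $0<\varepsilon\le e^{-3}$ and $n\ge C'\log(1/\varepsilon)$, there is a regular law-invariant estimator with $\mathsf v\le\varepsilon$ and $\mathsf c\ge1-3\varepsilon$ such that every subadditive $R:\mathbb R^n\to\mathbb R$ satisfies*
$$
|R(x)-\hat\rho_n(x)|\ge\frac{c}{\log(1/\varepsilon)}\operatorname{osc}(x)
$$
*for some non-constant $x$.*

*Proof.* Let $k\le n$ be a large multiple of 10. Define
$$
\psi(x):=\sup_{\alpha\in\mathbb R,\ \beta\ge0}\Big(\frac\beta{100}-\frac1k\sum_{i\le k}|x_i^\downarrow-\alpha+\beta i|\Big)_+,
\qquad
f(x):=\frac1k\sum_{i\le k}x_i^\downarrow+\psi(x).
$$
We have $\psi(0)=0$ and $|\psi(x)-\psi(y)|\le\frac1k\sum_{i\le k}|x_i^\downarrow-y_i^\downarrow|$. Hence $f$ is finite and non-decreasing. Also, $\psi$ is symmetric, translation invariant and positively homogeneous. So $f$ defines a regular law-invariant estimator.

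Suppose that $\psi(x)>0$. For some $\alpha$ and some $\beta>0$, more than $0.94k$ indices $i\le k$ satisfy $|x_i^\downarrow-\alpha+\beta i|<\beta/6$. Call these indices good. They carry distinct values.

Let $\ell$ be the affine function that interpolates $x_i^\downarrow$ at the smallest and the largest good index. Its slope is $-\beta'$ with $\beta'>2\beta/3$. Every good $i$ satisfies $|x_i^\downarrow-\ell(i)|<\beta/3<\beta'/2$. The good values therefore lie in different members of the disjoint family
$$
\big(\ell(i)-\beta'/2,\ \ell(i)+\beta'/2\big),\qquad i=1,\dots,k.
$$

Consider first an i.i.d. sample of size $n=k$. There are at most $k^4$ choices for the two interpolating observations and their ranks. There are at most $\binom kl\le e^{0.33k}$ choices for $l:=0.9k$ further good observations. Conditionally on the two interpolating observations, the intervals are fixed. By Maclaurin's inequality, $l$ independent observations fall into different intervals with probability at most
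$$
\prod_{i<l}(1-i/k)\le e^{-l(l-1)/(2k)}\le2e^{-0.405k}.
$$
So, for $k$ above an absolute constant $k_0$,
$$
\mathbb P[\psi(\mathbf X)>0]\le e^{-k/20}. \tag{5.1}
$$

For $n>k$, represent the sorted sample as $(g(V_i))_i$ with $g$ non-increasing. Conditionally on $V_{k+1}$, its first $k$ entries form a sorted i.i.d. sample. Hence (5.1) still holds.

The first term of $f$ is a comonotonic CRE in the loss convention, and $\psi\ge0$. A violation of subadditivity thus requires $\psi(\mathbf X+\mathbf Y)>0$. A failure of comonotonic additivity requires $\psi>0$ at one of $\mathbf X$, $\mathbf Y$ and $\mathbf X+\mathbf Y$. Therefore $\mathsf v\le e^{-k/20}$ and $\mathsf c\ge1-3e^{-k/20}$.

Now put $x_i:=(k-i)_+$, $y_i:=\min\{x_i,k/2\}$ and $z:=x-y$. Then $\psi(x)\ge1/100$. Each of $y$ and $z$ has at least $k/2$ equal values among its $k$ largest entries, so $\psi(y)=\psi(z)=0$. As $y$ and $z$ are comonotonic,
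$$
f(x)-f(y)-f(z)\ge1/100.
$$
The three ranges add up to less than $2k$. Any subadditive function therefore differs from $f$ by at least $\operatorname{osc}/(200k)$ at one of these vectors. Take for $k$ the least multiple of 10 exceeding $\max\{k_0,20\log(1/\varepsilon)\}$. ∎

This example also shows that the threshold in Proposition 3.2 must be exponentially small in the law-invariant case. It shows, too, that the agreement in Theorem 4.4 cannot in general be replaced by an identity.

Finally, we determine the threshold in Theorem 4.4. Let $\tau_n$ be the infimum of $\mathsf v$ over all regular law-invariant estimators with $\mathsf c>0$ whose weight vector does not belong to $\mathcal M_n^\downarrow$.

**Theorem 5.2** (Sharp threshold for coherent weights). *As $n\to\infty$,*
$$
\tau_n=(1+o(1))\sqrt{\frac2{\pi n}}.
$$
*The same holds if the infimum is restricted to $L$-estimators.*

*Proof. Lower bound.* Consider a sequence of such estimators with $n\to\infty$ and $a_j<a_{j+1}$, where $j=j_n$. Passing to subsequences, assume that $j/n\to\theta$. If $\theta\in\{0,1\}$, Theorem 4.4(ii) gives $\sqrt n\,\mathsf v\to\infty$.

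Otherwise, fix $\lambda>0$ and $B\in\mathbb N$. In (4.9), use $B$ adjacent blocks of length $\lambda/n$, starting at $j/n$. Their counts converge in law to independent copies of a Poisson variable $\Pi$ with mean $\lambda$.

Fix a vector of counts, with total $k$, whose first entry greater than one equals two. Given these counts, the number of points to the left of the blocks is binomial with parameters $n-k$ and $j/(n-B\lambda)$. The event $E$ occurs exactly when this number takes one specified value within distance $k$ of $j$. By the local de Moivre–Laplace theorem, this has probability $(1+o(1))(2\pi n\theta(1-\theta))^{-1/2}$.

Summing over the count vectors and using Fatou's lemma gives
$$
\liminf\sqrt n\,\mathsf v\ge\sqrt{\frac2\pi}\;\frac{\mathbb P[\Pi=2]}{\mathbb P[\Pi\ge2]}\,\big(1-\mathbb P[\Pi\le1]^B\big).
$$
Let $B\to\infty$ and then $\lambda\to0$.

*Upper bound.* Put $S_k(x):=\sum_{i\le k}x_i^\downarrow$ and $j:=\lfloor n/2\rfloor$. Let $f$ be the positive multiple of
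$$
\sum_{1\le k\le n,\ k\ne j}S_k-\frac1nS_j
$$
whose weights sum to one. The weights are positive and $a_j<a_{j+1}$. We bound the violation probability under an arbitrary law.

Attach an independent uniform label to each observation. Order the observations by decreasing $x_i+y_i$, breaking ties by the labels. In this order, define
$$
w_{il}:=\max\{x_l-x_i,\ y_l-y_i,\ 0\}\quad(i<l),\qquad W_k:=\max_{i\le k<l}w_{il}\quad(k<n).
$$
The subadditivity gap of $S_k$ is
$$
D_k:=S_k(x)+S_k(y)-S_k(x+y)=\Big(S_k(x)-\sum_{i\le k}x_i\Big)+\Big(S_k(y)-\sum_{i\le k}y_i\Big).
$$
Each bracket is the largest gain from exchanging at most $n/2$ of the first $k$ entries for later ones. Thus $W_k\le D_k\le nW_k$ for $k<n$, and $D_n=0$.

A violation means that $\sum_{k\ne j}D_k<D_j/n$. It forces $W_k<W_j$ for every $k<n$ other than $j$. Every pair $i<l$ other than $(j,j+1)$ satisfies $i\le k<l$ for some such $k$. Hence a violation forces $(j,j+1)$ to be the strict maximizer of $w$.

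Note that $w$ is a function of two labelled observations only. Let $\mu$ be the law of one labelled observation. For $z$ preceding $z'$, let $u$ be the $\mu$-mass before $z$, let $v$ be the $\mu$-mass after $z'$, and put $\theta:=u/(u+v)$. We have $u,v>0$ outside a null set of pairs.

Add to this pair $k$ independent observations conditioned to precede $z$, and $l$ conditioned to follow $z'$. Let $h_{k,l}(z,z')$ be the probability that $(z,z')$ is then the strict maximizer of $w$. Adding observations only adds competing pairs, so $h_{k,l}$ is non-increasing in $k$ and in $l$.

In a sample of size $N$, a strict maximizer exists and occupies positions $k+1$ and $k+2$ with probability
$$
P_{N,k}=N(N-1)\int(u+v)^{N-2}\,b(k;N-2,\theta)\,h_{k,N-2-k}\,d\mu^{\otimes2}. \tag{5.2}
$$
Here $b$ is the binomial probability mass function, and the integral is over pairs with $z$ preceding $z'$. We must bound $P_{n,j-1}$.

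Put $h:=h_{j-1,n-j-1}$, $r:=\lfloor n^{3/4}\rfloor$ and $N:=n-r$. Let $\Gamma$ be the set of pairs with $|\theta-1/2|\le r/(8n)$. For $j-1-r\le k\le j-1$, monotonicity gives $h_{k,N-2-k}\ge h$. By Chebyshev's inequality, these values of $k$ carry binomial mass $1-o(1)$, uniformly on $\Gamma$. Since $\sum_kP_{N,k}\le1$ and $u+v\le1$, formula (5.2) yields
$$
n(n-1)\int_\Gamma(u+v)^{n-2}h\,d\mu^{\otimes2}\le1+o(1).
$$

Outside $\Gamma$, Hoeffding's inequality bounds $b(j-1;n-2,\theta)$ by $e^{-c\sqrt n}$ for large $n$, with an absolute $c>0$. Using (5.2) with $N=n$, and then Stirling's formula, we obtain
$$
P_{n,j-1}\le(1+o(1))\max_\theta b(j-1;n-2,\theta)+n^2e^{-c\sqrt n}=(1+o(1))\sqrt{\frac2{\pi n}}.
$$
All error terms are independent of $\mu$, which completes the proof. ∎

## 6. Concluding remarks

For regular law-invariant estimators, the robust representations persist when subadditivity and comonotonic additivity hold only in probability. The two representations tolerate very different failure rates. The exact supremum representation is guaranteed only for exponentially rare violations, but an approximate one holds uniformly in the sample size. A single $L$-estimator emerges from any positive probability of comonotonic additivity, and its coherence is guaranteed up to violation probabilities of order $n^{-1/2}$.

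The results have limits. Properties (E1)–(E3) are assumed on every sample, which excludes non-monotone estimators such as the Gaussian plug-in estimator of expected shortfall. The probability bounds must hold uniformly over models, so simulation under one model does not verify them. The constant in Theorem 4.2 is large, and we have not determined whether the factor $(\log\log(1/\varepsilon))^3$ can be removed.

## References

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Bank. Finance* 26, 1505–1518.

Ahmed, S., Filipović, D., Svindland, G. (2008). A note on natural risk statistics. *Oper. Res. Lett.* 36, 662–664.

Aichele, M., Cialenco, I., Jelito, D., Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Aichele, M., Cialenco, I., Jelito, D., Pitera, M. (2026). Expected shortfall estimation and capital coverage under overlapping scenarios. arXiv:2610.41624.

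Artzner, P., Delbaen, F., Eber, J.-M., Heath, D. (1999). Coherent measures of risk. *Math. Finance* 9, 203–228.

Bárány, I., Füredi, Z. (2019). Almost similar configurations. arXiv:1805.02072.

Blum, M., Luby, M., Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 549–595.

de Bruijn, N. G. (1966). On almost additive functions. *Colloq. Math.* 15, 59–63.

Casini, E., Papini, P. L. (1993). A counterexample to the infinity version of the Hyers and Ulam stability theorem. *Proc. Amer. Math. Soc.* 118, 885–890.

Daníelsson, J., Jorgensen, B. N., Samorodnitsky, G., Sarma, M., de Vries, C. G. (2013). Fat tails, VaR and subadditivity. *J. Econometrics* 172, 283–291.

Eisenbrand, F., Shmonin, G. (2006). Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 564–568.

Hyers, D. H., Ulam, S. M. (1952). Approximately convex functions. *Proc. Amer. Math. Soc.* 3, 821–828.

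Kania, T. (2026). Coherent risk from finite models. arXiv:2602.00784.

Kou, S., Peng, X., Heyde, C. C. (2013). External risk measures and Basel Accords. *Math. Oper. Res.* 38, 393–417.

Kuczma, M. (1970). Almost convex functions. *Colloq. Math.* 21, 279–284.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* 3, 83–95.

Moran, S., Snir, M., Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 938–949.

Parnas, M., Ron, D., Rubinfeld, R. (2003). On testing convexity and submodularity. *SIAM J. Comput.* 32, 1158–1184.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique.

Ramsey, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* 30, 264–286.
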